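# A Quadratic Barrier for Low-degree Estimators in the Joint Sparsity Random Effects Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the joint sparsity random effects model, $m$ regression tasks share a diagonal coefficient covariance with $s$ nonzero entries out of $d$. Estimating this covariance and then running ridge regression is known to approach the oracle prediction error under a coherence condition on the design. We study the cost of removing that condition, for Gaussian effects, a common design and known noise variance. We construct random designs that hide a tight frame among Gaussian columns. For $d\ge s^4$ and $\log d\le D\le\min(m,s/32)$, a predictor that is a sum of functions of the responses and at most $D$ columns needs $m\gg s^2\log d/D$ tasks for its regret on these designs to vanish. Exhaustive search needs only $m\gg s\log d$. At $D\asymp\log d$ the regret lower bound is of order $\min(s\sqrt{\log d/m},\,s^2/m)$. A polynomial-time two-step procedure attains this rate on every design when $s+\log d\lesssim m\le s^3/\log^2 d$. The lower bound is unconditional for the stated class of predictors. It is not a lower bound for all polynomial-time algorithms.

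## 1 Introduction

Multi-task learning with joint sparsity assumes that many regression problems use the same few features. Balasubramanian, Yu and Zhang [1] treat this as a random effects model. They estimate the shared covariance of the coefficients by a convex program, called sparse covariance coding, and use the estimate as a ridge regularizer. Their main guarantee is that the prediction error exceeds that of oracle ridge regression by a vanishing amount. It is stated for a common design with a fixed number of rows, under a mutual coherence condition, when $\sqrt s\log d/m\to0$. They propose weakening the condition on the design as future work.

We ask how far this can be taken. Suppose that the design is unrestricted and that its number of rows may grow. We find that the guarantee survives in polynomial time, for a different first step, once the number of tasks is quadratic in $s$. Our main result is a construction on which low-degree methods cannot do better, although $s\log d$ tasks carry enough information.

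**Related work:** Covariance fitting in this model has been analyzed for random designs by Fengler et al. [7]. The marginal likelihood approach of Wipf and Rao [18] has been analyzed by Khanna and Murthy [12]. Both analyses rest on restricted isometry properties of the Khatri–Rao square of the design, so they do not cover arbitrary designs.

For a single task, Zhang, Wainwright and Jordan proved a conditional lower bound for efficient estimators with sparse output [19], and an unconditional one for coordinate-separable penalties [20]. The closest results to ours are those of Buhai, Ding and Tiegel [3] and Kelner et al. [11]. They obtain evidence for an $s$-versus-$s^2$ gap with unrestricted output by planting a sparse near-null vector in a Gaussian design. This uses cancellation in $X\beta$ for a particular $\beta$, which independent centered coefficients destroy. Randomness in the signal can indeed make arbitrary designs tractable [4]. Our construction moves the cancellation to the second moment, where all weights are nonnegative and all terms have rank one.

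We measure complexity by coordinate degree [8, 13]. Low-degree lower bounds for estimation originate with Schramm and Wein [15], and our proof uses a dual certificate in the spirit of Sohn and Wein [16].

This paper makes two contributions. The first is a regret lower bound at every degree from $\log d$ to $\min(m,s/32)$. The second is an upper bound for every design, which matches the lower bound at logarithmic degree up to constants in the range given in the abstract. We also show by an elementary example that sparse covariance coding itself needs $m\gg s^2$ tasks in the worst case.

## 2 Joint Sparsity Random Effects Model and Regret

Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$. We observe independent tasks
$$y^{(\ell)}=X\beta^{(\ell)}+\epsilon^{(\ell)},\qquad \beta^{(\ell)}\sim N(0,\operatorname{diag}\omega),\quad \epsilon^{(\ell)}\sim N(0,I),\qquad \ell=1,\dots,m,$$
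where $\omega\ge0$ has at most $s$ nonzero entries. The noise is independent of the effects, and its known variance is scaled to one. Collect the responses in $Y\in\mathbb R^{n\times m}$ and put
$$K=K_\omega=I+\sum_j\omega_jx_jx_j^\top,\qquad S=YY^\top/m .$$

The posterior mean of $X\beta^{(\ell)}$ is the oracle ridge prediction $(I-K^{-1})y^{(\ell)}$. For a predictor $\hat M(X,Y)\in\mathbb R^{n\times m}$ define
$$L(\hat M)=\frac1m\|\hat M-(I-K^{-1})Y\|_F^2 .$$
The expected prediction error per task equals $\operatorname{tr}(I-K^{-1})+\mathbb EL$, and the first term is the oracle error of [1]. We call $\mathbb EL$ the *regret*. Asymptotic optimality in the sense of [1] corresponds to vanishing regret.

Throughout, $\|\cdot\|$ is the operator norm for matrices, and $c,C$ are positive absolute constants that may change between occurrences.

## 3 A Hard Design and a Design-free Procedure

### 3.1 Planted Tight Frames

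The design is block diagonal, with independent and identically distributed blocks. A block with parameters $(r,k,q)$ is generated as follows.

- Let $\delta=1/(10\sqrt m)$. Draw a symmetric $r\times r$ matrix $\Delta$ with independent $N(0,\delta^2)$ entries on and above the diagonal, conditioned on $\|\Delta\|\le3\delta\sqrt r$.
- Let $U$ consist of the first $r$ rows of an independent Haar orthogonal $k\times k$ matrix. The *active* columns $z_1,\dots,z_k$ are the columns of $\sqrt k\,(I+\Delta)^{1/2}U$. Each receives variance $\omega_j=1/k$.
- Add $q$ independent $N(0,I_r)$ *decoy* columns with $\omega_j=0$, and order the $k+q$ columns uniformly at random.

Since $UU^\top=I$, the responses in this block have covariance
$$K=2I+\Delta. \tag{1}$$
In particular, $Y$ is independent of $X$ given $\Delta$.

The intuition is as follows. An active column contributes about $r^2/k$ to its own statistic $x_j^\top Kx_j$, which would expose it if the columns were independent. Here the other active columns cancel that contribution. A method that cannot locate the frame must estimate about $r^2/2$ free entries of $\Delta$, although $K$ is described by $k$ column indices.

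### 3.2 A Two-step Procedure for Arbitrary Designs

Let $\tau=(\log d/m)^{1/3}$ and $\eta=1/(dm)$. For $w\in[0,\infty)^d$ consider
$$\Phi(w)=(1+\tau)\log\det K_w+\operatorname{tr}(K_w^{-1}S).$$
For $\tau=0$ this is the type-II likelihood objective of [18]. Write
$$a_j=x_j^\top K_w^{-1}x_j,\qquad g_j=-\partial_j\Phi=x_j^\top K_w^{-1}SK_w^{-1}x_j-(1+\tau)a_j .$$

**Definition 1.** *A point $w\ge0$ is stationary if $g_j\le\eta a_j$ and $w_jg_j\ge-\eta$ for every $j$.*

The procedure does not need to know $s$.

- Step 1: Find any stationary point $\hat\omega$.
- Step 2: Output the ridge prediction $\hat M=(I-K_{\hat\omega}^{-1})Y$.

Although $\Phi$ is not convex, Step 1 can be done by coordinate descent, as in [17]. Appendix C.1 bounds the number of arithmetic operations by a polynomial in $n,d,m$ and $\log(1+\kappa^2\operatorname{tr}S)$, where $\kappa$ is the ratio of the extreme nonzero singular values of $X$.

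## 4 Theoretical Analysis

We first state the lower bound and the matching upper bound, whose proofs are in the appendices. We then examine sparse covariance coding on a simple design.

### 4.1 Prediction Error

**Definition 2.** *A predictor has column degree at most $D$ if*
$$\hat M(X,Y)=\sum_{T\subset[d],\ |T|\le D}f_T(X_T,Y),$$
*where each $f_T$ is measurable and, for fixed $Y$, has at most polynomial growth in the submatrix $X_T$.*

The dependence on $Y$ is arbitrary, and the output need not be sparse or of ridge form. The class contains every polynomial of degree $D$ in $X$ whose coefficients are functions of $Y$. It also contains rules that threshold the statistics $x_j^\top Sx_j$ to select columns, form a covariance from the selected columns, and apply a degree-$D$ polynomial of it to $Y$.

**Theorem 4.1.** *Let $d\ge\max(C,s^4)$, and let $D$ be an integer with $\log d\le D\le\min(m,s/32)$. The parameters in Section 3.1 can be chosen so that $n\le s$, $\omega$ is $s$-sparse, $\|K-2I\|\le1/4$, and the following hold, with expectations over $(X,\omega,Y)$.*

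*(a) Every predictor of column degree at most $D$ satisfies*
$$\mathbb EL\ \ge\ c\,\log d\cdot\min\left\{\frac{s}{\sqrt{Dm}},\ \frac{s^2}{Dm}\right\}.$$

*(b) A predictor based on exhaustive search satisfies $\mathbb EL\le Cs\log d/m$.*

Vanishing regret at degree $D$ therefore requires $m\gg s^2\log d/D$. This requirement is $s^2$ at logarithmic degree, and it falls to $s\log d$ only when $D$ is proportional to $s$. At $D\asymp\log d$, the bound in (a) has order
$$\rho:=\min\left\{s\sqrt{\frac{\log d}{m}},\ \frac{s^2}{m}\right\}.$$
The next theorem shows that, over a wide range of $m$, no design forces a larger order of regret in polynomial time.

**Theorem 4.2.** *Let $d\ge3$, $1\le s\le d$ and $m\ge C(s+\log d)$. For every $X$ and every $s$-sparse $\omega$, with probability at least $1-d^{-8}$, every stationary point gives*
$$L(\hat M)\le C\rho+Cs\left(\frac{\log d}{m}\right)^{2/3}.$$
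*Let $\Pi_X$ be the projection onto the column space of $X$. If $\hat M$ is projected onto the ball $\{M:\|M-\Pi_XY\|_F^2\le4dm\}$, the same bound holds for $\mathbb EL$ with an additional term $Cd^{-3}$.*

The bound does not depend on $n$, on the conditioning of $X$, or on the size of the nonzero variances. Its second term is $O(\rho)$ when $m\le s^3/\log^2d$, and it is $O((s^2/m)^{2/3})$ when $\log d\le\sqrt s$. Combining the two theorems gives the following.

**Corollary 1.** *Let $s\to\infty$ with $s^4\le d\le e^{\sqrt s}$ and $m\ge Cs$. Fix $A\ge1$ and use the planted designs for $D=\lceil A\log d\rceil$.*

1. *If $m\le s^3/\log^2d$, the projected procedure has regret $O(\rho)$ on every design, while every predictor of column degree at most $D$ has regret at least $c\rho/A$ on the planted designs.*
2. *The condition $m/s^2\to\infty$ is sufficient for the projected procedure to have vanishing regret on every design. It is necessary for predictors of column degree at most $D$ on the planted designs, where exhaustive search needs only $m/(s\log d)\to\infty$.*

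### 4.2 Drawback of Sparse Covariance Coding

Sparse covariance coding [1, Eq. (8)] minimizes
$$\frac12\sum_\ell\|y^{(\ell)}y^{(\ell)\top}-X\operatorname{diag}(w)X^\top\|_F^2+\lambda\sum_jw_j$$
over $w\ge0$. Its solution need not have low column degree, so we treat it directly. We follow it by Step 2 above.

**Proposition 1.** *Let $n=s\ge C$ and $m\ge Cs^2$. Let the $s^2$ columns of $X$ be the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. Put variance one on each $e_i$ and zero elsewhere. With probability at least $1/2$, sparse covariance coding has $L\ge cs^2/m$ simultaneously for all $\lambda\ge0$.*

*Proof.* Here $K=2I$. The columns are unit vectors, so the fit $A=X\operatorname{diag}(w)X^\top$ is the Frobenius projection of $S-\lambda'I$, with $\lambda'=\lambda/m$, onto the cone generated by the matrices $x_jx_j^\top$. This is the cone of symmetric diagonally dominant matrices with nonnegative diagonal [2].

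With probability at least $1/2$,
$$\|S-2I\|\le0.1/\sqrt s\qquad\text{and}\qquad\sum_{i\ne j}S_{ij}^2\ge s^2/m .$$
The first bound follows from (G1) in Appendix A. The second follows from Chebyshev's inequality: the sum has mean $4s(s-1)/m$ and variance $O(s^3/m^2)$, because entries with disjoint indices are independent. On this event $S\succeq I$, so $L\ge\|(I+A)^{-1}-I/2\|_F^2$.

If $\lambda'\le3/2$, then $S-\lambda'I$ lies in the cone and equals $A$. Since $\|I+A\|\le3.1$, we get $L\ge c\|A-I\|_F^2\ge cs^2/m$.

If $\lambda'>3/2$, then $\|A\|_F^2=\operatorname{tr}[A(S-\lambda'I)]\le0.6\operatorname{tr}A$, so $\operatorname{tr}A\le0.6s$. Jensen's inequality gives $\operatorname{tr}(I+A)^{-1}\ge5s/8$, and hence $L\ge s/64$. □

When $m$ is large but below $Cs^2$, the same example with sparsity $\lfloor\sqrt{m/C}\rfloor$ keeps the regret bounded away from zero.

## 5 Discussion and Future Work

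The design condition in [1] can be dropped entirely by changing the first step. In the regime of Corollary 1 the price is $m\gg s^2$ tasks, and neither sparse covariance coding nor any predictor of logarithmic column degree can avoid it.

Low-degree bounds are evidence of computational hardness, and this evidence has known exceptions [9]. We also do not claim that the procedure of Section 3.2 has low column degree. Open questions include (i) deriving the barrier from a standard hardness assumption, (ii) finding algorithms for general designs that match Theorem 4.1 at larger $D$, and (iii) determining the efficient rate for $m\gg s^3/\log^2d$.

## A Standard Facts

Below, $G$ is a matrix with independent $N(0,1)$ entries.

**(G1)** [5] If $G$ is $r\times t$ with $t\le r$, then with probability at least $1-2e^{-u^2/2}$ all its singular values lie within $\sqrt t+u$ of $\sqrt r$.

**(G2)** (Gaussian concentration.) If $F$ is $\theta$-Lipschitz in Frobenius norm, then $\mathbb Ee^{u(F(G)-\mathbb EF(G))}\le e^{u^2\theta^2/2}$ for all real $u$.

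**(G3)** (Hanson–Wright [14].) Let $G$ have $m$ columns, and let $A,J$ be symmetric with $\|J\|\le7$. With probability at least $1-2e^{-x}$,
$$\tfrac1m\left|\operatorname{tr}(AGJG^\top)-\operatorname{tr}A\operatorname{tr}J\right|\le C\left(\|A\|_F\sqrt{x/m}+\|A\|\,x/m\right).$$

**(G4)** (Eaton, *Group Invariance Applications in Statistics*, 1989, Ch. 7.) If $r+t\le k$, an $r\times t$ corner of a Haar orthogonal $k\times k$ matrix has density proportional to $\det(I-z^\top z)^{(k-r-t-1)/2}$ on $\{\|z\|<1\}$.

## B Proof of Theorem 4.1

We first show that a few active columns are not far from Gaussian. We then show that a low-degree predictor can be replaced by one that ignores the design, at the cost of a factor of two. Finally we bound the risk of predictors that ignore the design.

**Lemma 1.** *Let $1\le r,t\le k/32$ and fix $\Delta$ with $\|\Delta\|\le1/4$. Let $p_t$ be the density of $(z_1,\dots,z_t)$ with respect to $\gamma^t$, where $\gamma=N(0,I_r)$. Then*
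$$\log\|p_t\|_{L^2(\gamma^t)}\le Ct\left(1+\|\Delta\|_F^2+r^2t/k^2\right).$$

The scale $rt/k$ is the one known to govern Gaussian approximation of Haar corners [10]. We need a moment bound that remains useful when this ratio is large.

*Proof.* Let $\varphi$ be the density for $\Delta=0$. By (G4), $\varphi(G)=Z^{-1}\exp\sum_i\psi(\sigma_i)$, where the $\sigma_i$ are the singular values of $G$, $Z$ is a normalizing constant, and
$$\psi(\sigma)=\frac{k-r-t-1}{2}\log\Big(1-\frac{\sigma^2}k\Big)+\frac{\sigma^2}2,\qquad \psi'(\sigma)=\frac{\sigma(r+t+1-\sigma^2)}{k-\sigma^2}.$$
We set $\psi=-\infty$ for $\sigma^2\ge k$. We claim that
$$\|\varphi\|_4\le2e^{2\theta+2\theta^2},\qquad\theta=136\,rt/k. \tag{2}$$

The claim is symmetric in $r$ and $t$, so assume $t\le r$. The interval $\mathcal I=[(\sqrt r-3\sqrt t)_+,\sqrt r+3\sqrt t]$ contains the mode of the unimodal function $\psi$. On $\mathcal I$ we have $\sigma\le4\sqrt r$, $\sigma^2\le k/2$ and $|r+t+1-\sigma^2|\le17\sqrt{rt}$. Hence $|\psi'|\le\theta/\sqrt t$ there.

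Let $F(G)=\sum_i\psi(\tilde\sigma_i)$, where $\tilde\sigma_i$ is the point of $\mathcal I$ nearest to $\sigma_i$. Then $F\ge\sum_i\psi(\sigma_i)$. The vector of singular values is 1-Lipschitz in $G$, so $F$ is $\theta$-Lipschitz. By (G1) and (G2), with probability at least $1-3e^{-2}>1/2$, all $\sigma_i$ lie in $\mathcal I$ and $F\ge\mathbb EF-2\theta$. Thus $Z\ge\frac12e^{\mathbb EF-2\theta}$. Also $\|e^F\|_4\le e^{\mathbb EF+2\theta^2}$ by (G2). This proves (2).

For general $\Delta$, a change of variables gives
$$\|p_t\|_2^2=\mathbb E\Big[\varphi(G)^2\prod_{i\le t}v(G_i)\Big],\qquad v(g)=\det(I+\Delta)^{-1/2}e^{g^\top\Delta g/2},$$
where the $G_i$ are the columns of $G$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathbb Ev(G_1)^2=\det(I+\Delta)^{-1}\det(I-2\Delta)^{-1/2}\le e^{3\|\Delta\|_F^2}.$$
Cauchy–Schwarz gives $\|p_t\|_2^2\le\|\varphi\|_4^2\,e^{3t\|\Delta\|_F^2/2}$, and (2) finishes the proof. □

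**Lemma 2.** *Let $z_1,\dots,z_k$ be exchangeable, and let $D\le k$ and $\Lambda\ge1$. Suppose that for $t\le D$ the tuple $(z_1,\dots,z_t)$ has a density $p_t$ with respect to $\gamma^t$, with $\|p_t\|_2\le\Lambda^t$. Independently draw $u_1,\dots,u_q$ i.i.d. from $\gamma$, where $q\ge8k^2\Lambda^2D$. Let $X$ be a uniformly random ordering of all $k+q$ points, and let $X^0\sim\gamma^{k+q}$. If $f$ is a finite sum of $\gamma$-square-integrable functions of at most $D$ points each, then*
$$\big(\mathbb Ef(X^0)\big)^2\le2\,\mathbb Ef(X)^2 .$$

*Proof.* Symmetrizing $f$ preserves the left side and does not increase the right side, so assume $f$ is symmetric. Call a function *degenerate* if its $\gamma$-integral in each single argument is zero. The Hoeffding decomposition gives
$$f(x)=\sum_{t=0}^D\sum_{|T|=t}f_t(x_T),$$
with $f_t$ symmetric and degenerate, and $f_0=\mathbb Ef(X^0)$. This identity also holds almost surely at $X$, because it can be derived summand by summand and any $D$ points of $X$ have a density.

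We construct a weight on the decoys that cancels the effect of the planted points. Let $\bar p_i$ be the orthogonal projection of $p_i$ onto the degenerate functions, with $\bar p_0=1$. Define symmetric degenerate functions by
$$h_0=1,\qquad h_t=-\sum_{i=1}^t\binom ki\operatorname{Sym}(\bar p_i\otimes h_{t-i}), \tag{3}$$
where $\operatorname{Sym}$ averages over permutations of the arguments. By induction, $\|h_t\|_2\le(2k\Lambda)^t$. Put
$$h=\sum_{t=0}^D\binom qt^{-1}\sum_{J\subset[q],\,|J|=t}h_t(u_J).$$
The terms of this sum are orthogonal, and $\binom qt\ge(q/D)^t$. Therefore
$$\mathbb Eh^2\le\sum_{t\ge0}(4k^2\Lambda^2D/q)^t\le2 .$$

Consider a term $f_t(z_I,u_J)$ of $f(X)$, with $|I|=i$ and $|J|=t-i$. Its product with each term of $h$ is integrable by Cauchy–Schwarz. By degeneracy, only the term of $h$ indexed by the same set $J$ contributes to the expectation. Hence
$$\mathbb E[h\,f_t(z_I,u_J)]=\binom q{t-i}^{-1}\langle f_t,\bar p_i\otimes h_{t-i}\rangle .$$
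Summing over $I,J,t$ and using (3) with the symmetry of $f_t$,
$$\mathbb E[h\,f(X)]=\sum_{t=0}^D\Big\langle f_t,\ \sum_{i=0}^t\binom ki\bar p_i\otimes h_{t-i}\Big\rangle=f_0 .$$
Cauchy–Schwarz completes the proof. □

**Lemma 3.** *Consider one block with $C\le r\le cm$. Every measurable predictor $F(Y)$ that ignores $X$ has $\mathbb EL(F)\ge c'r^2/m$, for an absolute constant $c'>0$.*

*Proof.* Let $\mathcal E$ be the set of pairs $(\Delta,Y)$ for which $S\succeq I$ and $L(F)\le(\delta r/300)^2$. Suppose that $(\Delta,Y)$ and $(\Delta',Y)$ both lie in $\mathcal E$. Then $\|K^{-1}-K'^{-1}\|_F\le\delta r/150$. Since $\|K\|,\|K'\|\le9/4$, it follows that $\|\Delta-\Delta'\|_F\le\delta r/20$.

In dimension $p=r(r+1)/2$, a ball of radius $r/20$ has standard Gaussian measure at most $(er^2/(400p))^{p/2}\le e^{-r^2}$, by a volume bound. The event on which $\Delta$ is conditioned has probability at least $1/2$ for large $r$. Let $P_0$ be the law under which $\Delta$ has its prior and $Y$ independently has $N(0,2I)$ columns. Then $P_0(\mathcal E)\le2e^{-r^2}$.

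By (1), the true joint law $P$ satisfies $\mathrm{KL}(P\|P_0)\le m\,\mathbb E\|\Delta\|_F^2\le r^2/10$. Data processing gives Fano's bound
$$P(\mathcal E)\le\frac{r^2/10+\log2}{r^2-\log 2}\le\frac12 .$$
Since $K\succeq\frac74I$, (G1) gives $P(S\succeq I)\ge3/4$. So $L(F)>(\delta r/300)^2$ with probability at least $1/4$. □

**Choice of parameters.** For a small absolute constant $\alpha>0$, take $b=\lfloor s/k\rfloor$ blocks with
$$k=\min\{s,\lceil32\sqrt{Dm}\rceil\},\qquad r=\big\lfloor\alpha k\sqrt{\log d/D}\big\rfloor,\qquad q=\lfloor d/b\rfloor-k .$$
Pad the design with zero columns to reach $d$ columns. The assumptions give $32D\le k\le33\sqrt{Dm}$ and
$$32\alpha\log d-1\le r\le\alpha\min(k,33m),\qquad \frac{r^2D}{k^2}+\frac{r^2}m\le C\alpha^2\log d,\qquad q\ge\frac{dk}{2s}.$$

Fix $\alpha$ small, and then take $d$ large. Then $n=br\le s$, $\|\Delta\|\le1/4$, and Lemmas 1 and 3 apply. Since $\|\Delta\|_F^2\le r^2/m$, Lemma 1 gives $\|p_t\|_2\le\Lambda^t$ for $t\le D$, with $\Lambda=d^{1/8}$. Because $s^3\le d^{3/4}$,
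$$8k^2\Lambda^2D\le ks^2d^{1/4}/4\le q .$$
So Lemma 2 applies conditionally on $\Delta$.

**Proof of (a).** The loss is a sum over blocks of rows. Fix one block, and condition on the columns and responses of all other blocks, which are independent of it. The corresponding rows of $\hat M$ have column degree at most $D$ in this block's columns. Let $F(Y)$ be their expectation when those columns are replaced by independent standard Gaussians. It does not depend on $\Delta$.

Now condition also on $(\Delta,Y)$. By (1), conditioning on $Y$ does not change the law of the columns given $\Delta$. Apply Lemma 2 to each entry of $\hat M-(I-K^{-1})Y$, then sum and integrate. The regret of the block is at least $\frac12\mathbb EL(F)$, which is at least $cr^2/m$ by Lemma 3. Summing over blocks,
$$\mathbb EL\ge c\,\frac{br^2}m\ge c\,\frac{sk\log d}{Dm}.$$
Since $k\ge\min(s,\sqrt{Dm})$, this proves (a).

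**Proof of (b).** In each block, consider the matrices $K_T=I+X_TX_T^\top/k$ with $|T|=k$ and $\|K_T-2I\|\le1/4$. The true $K$ is among them. Let $\hat K$ be one closest to $S$ in Frobenius norm, and predict by $(I-\hat K^{-1})Y$.

Condition on $(X,\omega)$. By (G3) and a union bound, with probability at least $1-2d^ke^{-x}$,
$$\|\hat K-K\|_F^2\le2\operatorname{tr}[(S-K)(\hat K-K)]\le C\big(\|\hat K-K\|_F\sqrt{x/m}+x/m\big).$$
Hence $\mathbb E\|\hat K-K\|_F^4\le C(k\log d/m)^2$. The loss of the block is at most $\|S\|\,\|\hat K-K\|_F^2$, and $\mathbb E\|S\|^2\le C$ because $r\le m$. Cauchy–Schwarz and $bk\le s$ give (b). □

## C Proof of Theorem 4.2

### C.1 Finding a Stationary Point

Zero columns satisfy Definition 1 automatically and can be ignored. Changing $w_j$ by $v/((1-v)a_j)$, with $|v|\le1/2$, changes $\Phi$ by
$$(1+\tau)\big(-\log(1-v)-v\big)-vg_j/a_j\ \le\ 2v^2-vg_j/a_j ,$$
by the rank-one update formulas.

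If $g_j>\eta a_j$, take $v=\eta/4$. If $w_jg_j<-\eta$, then the bounds $w_ja_j\le1$ and $g_j/a_j\ge-2$ imply $g_j/a_j<-\eta$ and $w_ja_j>\eta/2$. In that case take $v=-\eta/4$, which keeps $w_j\ge0$. Either step lowers $\Phi$ by at least $\eta^2/8$.

Start with every $w_j$ equal to $\operatorname{tr}S/\sigma_+^2$, where $\sigma_+$ is the least nonzero singular value of $X$. Everywhere $\Phi\ge\operatorname{tr}[(I-\Pi_X)S]$, and the starting value exceeds this by at most $1+2n\log(1+\kappa^2\operatorname{tr}S)$. This bounds the number of steps.

### C.2 The Risk Bound

Uniformity over stationary points comes from a known identity for determinantal sampling [6]. We include its proof.

**Lemma 4.** *Let $v_1,\dots,v_d$ be vectors, let $w\ge0$, and let $\Pi_T$ project onto $\operatorname{span}\{v_j:j\in T\}$. There is a probability distribution $\pi$, supported on sets indexing linearly independent vectors, such that*
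$$I-\Big(I+\sum_jw_jv_jv_j^\top\Big)^{-1}=\sum_T\pi_T\Pi_T .$$

*Proof.* Let $A=I+\sum_jw_jv_jv_j^\top$. Expansion in principal minors gives $\det A=\sum_Tc_T$, where $c_T$ is the Gram determinant of $(\sqrt{w_j}v_j)_{j\in T}$. Appending a vector $z$ with weight one gives
$$(1+z^\top A^{-1}z)\det A=\sum_Tc_T\big(1+z^\top(I-\Pi_T)z\big).$$
Take $\pi_T=c_T/\det A$. □

**Notation.** Let $\varepsilon=\sqrt{\log d/m}=\tau^{3/2}$. Fix a stationary point $\hat\omega$ and put
$$P=K_{\hat\omega}^{-1},\qquad B=K^{1/2}PK^{1/2},\qquad G=K^{-1/2}Y,\qquad W=GG^\top/m=I+E .$$
Define
$$H=(B-I)(B+I)^{-1},\qquad\Xi=(B-I)^2(B+I)^{-1},\qquad\xi=\operatorname{tr}\Xi .$$
Checking eigenvalues gives
$$B-I=2H+\Xi,\qquad B^2-B\succeq2H+2\Xi,\qquad H^2\preceq\Xi,\qquad\|H\|\le1. \tag{4}$$
Since $P\preceq I$, we have $I+B\preceq2K$. Therefore
$$L=\operatorname{tr}[K^{-1}(B-I)W(B-I)]\le2\operatorname{tr}(W\Xi). \tag{5}$$

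Let $V$ be the span of the active columns, so $\dim V\le s$, and let $\Pi$ project onto it. Subscripts 1 and 2 denote blocks for $V\oplus V^\perp$. The matrix $K$ is block diagonal, with $K_{22}=I$.

**Two mixtures.** Lemma 4 with $v_j=x_j$ writes $Q:=I-P$ as a mixture of projections $Q_T$.

Next let $\Gamma=I+K^{-1}$ and $v_j=(I+K)^{-1/2}x_j$. Then
$$I+B^{-1}=\Gamma^{1/2}\Big(I+\sum_j\hat\omega_jv_jv_j^\top\Big)\Gamma^{1/2}.$$
Since $H=2(I+B^{-1})^{-1}-I$, Lemma 4 gives $H=H_0-2N$. Here $N$ is a mixture of the matrices $N_T=\Gamma^{-1/2}\Pi_T\Gamma^{-1/2}$, and $H_0=2\Gamma^{-1}-I$ vanishes outside the $11$ block.

The matrices $H_0,Q_T,N_T$ lie between $0$ and $I$ and are not random. Only the mixing weights depend on the data.

Put $\nu=\operatorname{tr}N_{22}$. By (4),
$$0\preceq\Xi_{22}=4N_{22}-Q_{22},\qquad\operatorname{tr}H\le\sqrt{s\xi}-2\nu. \tag{6}$$
In particular $\operatorname{tr}Q_{22}\le4\nu$. On the supports of the respective mixtures, $|T|=\operatorname{tr}Q_T$ and $|T|\le2\operatorname{tr}N_T$. So under either mixture the mean of $|T|+1$ is at most $C(s+\nu)$.

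**The good event.** Let $R$ project onto the row space of $G_1$, and put $J=I-8R$. Apply (G3) with $x=12(|T|+1)\log d$, for every $T\subset[d]$, to the following four families:

- $N_T-\Pi N_T\Pi$ and $\Pi(H_0-2N_T)\Pi$, using $G$ and the identity in place of $J$;
- $(N_T)_{22}$ and $(Q_T)_{22}$, using $G_2$ and $J$, conditionally on $G_1$.

Also require $\|E_{11}\|\le C\sqrt{(s+\log d)/m}\le3/35$, which follows from (G1). By a union bound, all these inequalities hold with probability at least $1-d^{-8}$. This event does not depend on $\hat\omega$, and we work on it from now on.

In the first, third and fourth families, the squared Frobenius norm is at most twice the trace of the $22$ block of $N_T$ or $Q_T$. Average over the mixtures and use Cauchy–Schwarz. The deviations for these three families are then at most $C\zeta$, where
$$\zeta=\varepsilon\sqrt{\nu(s+\nu)}+\varepsilon^2(s+\nu).$$
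The second family has Frobenius norm at most $2\sqrt s$, so its averaged deviation is at most $C(\varepsilon s+\zeta)$.

**The linear term.** The first family bounds $|\operatorname{tr}E(H-\Pi H\Pi)|$ by $C\zeta$. The second bounds $|\operatorname{tr}E_{11}H_{11}|$ by $C(\varepsilon s+\zeta)$. We also have
$$|\operatorname{tr}E_{11}H_{11}|\le\|E_{11}\|_F\sqrt\xi\le\xi/20+C(s^2/m+\zeta).$$
Taking the better of the last two bounds gives
$$|\operatorname{tr}EH|\le\xi/20+C(\rho+\zeta). \tag{7}$$

**The quadratic term.** For $u=(u_1,u_2)$, the inequality $|a+b|^2\ge\frac78|a|^2-7|b|^2$ gives
$$|G^\top u|^2=|G_1^\top u_1+RG_2^\top u_2|^2+|(I-R)G_2^\top u_2|^2\ge\tfrac78|G_1^\top u_1|^2+u_2^\top G_2JG_2^\top u_2 .$$
We have $\frac78W_{11}\succeq\frac45I$ and $\operatorname{tr}J/m\ge1-8s/m\ge\frac45$. Since $\Xi\succeq0$, (6) and the last two families give
$$\operatorname{tr}(W\Xi)\ge\tfrac45\xi-C\zeta. \tag{8}$$

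**Stationarity.** By Definition 1,
$$\operatorname{tr}[W(B^2-B)]-(1+\tau)\operatorname{tr}(B-I)=\sum_j(\omega_j-\hat\omega_j)g_j\le\eta\big(\operatorname{tr}[P(K-I)]+d\big).$$
Here $\operatorname{tr}[P(K-I)]=\operatorname{tr}[B(I-K^{-1})]\le\operatorname{tr}B_{11}\le3s+\xi$. Using (4) and (6), we obtain
$$2\operatorname{tr}(W\Xi)\le(1+\tau+\eta)\xi+2|\operatorname{tr}EH|+2\tau\sqrt{s\xi}-4\tau\nu+4/m .$$

The assumption on $m$ gives $\tau+\eta\le0.1$. Insert (7) and the bound $2\tau\sqrt{s\xi}\le\xi/10+10\tau^2s$. The coefficient of $\xi$ on the right is then at most $1.3$. Eliminating $\xi$ by (8) yields
$$\tfrac38\operatorname{tr}(W\Xi)\le C(\rho+\tau^2s+\zeta)-4\tau\nu .$$

Finally, $\zeta\le\varepsilon\sqrt{s\nu}+2\varepsilon\nu+\varepsilon^2s$, and $\varepsilon/\tau=\sqrt\tau$ is small. Hence
$$C\zeta\le2\tau\nu+C'\varepsilon^2s/\tau=2\tau\nu+C'\tau^2s .$$
Together with (5), this gives $L\le C(\rho+\tau^2s)$, which is the first claim.

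**The bound in expectation.** The oracle prediction differs from $\Pi_XY$ by $\Pi_XK^{-1}Y$, whose squared Frobenius norm is stochastically dominated by $\chi^2_{dm}$. The oracle therefore lies in the ball of Theorem 4.2 except with probability at most $e^{-dm/2}\le d^{-8}$. When it does, projection cannot increase $L$. After projection we also have $\mathbb EL^2\le Cd^2$. By Cauchy–Schwarz, the exceptional events contribute at most $Cd^{-3}$ to $\mathbb EL$. □
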